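# THE COMPLEXITY OF THE AVERAGE COST PER UNIT TIME PROBLEM FOR A DIFFUSION WITH ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the evaluations of the data that a randomized algorithm needs to find, to within $\varepsilon$, the optimal average cost and a nearly optimal stationary control for a diffusion in $R^r$. The noise is a standard Wiener process, the controlled part of the drift and the cost rate are bounded, and the data are only measurable in the state. Suppose that the drift has polynomial growth and satisfies a Liapunov condition giving moments of orders below $m$. Then the best exponent of $1/\varepsilon$ lies between $\max\{2,(r-1)/(2m)\}$ and $2+Cr/m$, where $C$ depends only on the degree of growth. If the condition holds for all $m$, the exponent is 2 in every dimension. For a stable linear system with a Hilbert-Schmidt bound on the control, both uniform in $r$, the exponent $2+\delta$ is attained with a factor polynomial in $r$. The control need not be small.

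## 1. Introduction

This paper concerns the amount of computation needed to solve the average cost per unit time problem. Kushner [1] characterized optimal controls by means of a function $\psi$, the gradient of the relative cost. He also showed that, subject to a condition on the tails, an approximation to $\psi$ yields a nearly optimal control, and left open how to compute one. The main theorems here are 4.1 (reduction of the infinite horizon to short ones), 5.1 (the exponent for a nonlinear system), 6.1 (polynomial dependence on the dimension for a linear system) and 7.1 (lower bounds).

The system and the cost are

$$dx=[f(x)+b(x,u)]\,dt+dw,\qquad x\in R^r, \tag{1.1}$$

$$\theta(u)=\limsup_{T\to\infty}\frac1T E\int_0^T k(x(s),u(s))\,ds, \tag{1.2}$$

where $w(\cdot)$ is a standard Wiener process. Let $\gamma$ be the infimum of $\theta(u)$ over all nonanticipative controls with values in a compact metric space $\mathscr U$. A prime denotes the transpose. We assume (A1) and one of (A2), (A3).

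**(A1)** $f,b,k$ are Borel, $b$ and $k$ are continuous in the control, and $|k|\le1$.

**(A2)** For some $m>0$, $\nu\ge0$, $c_0\ge1$, we have $|f(x)|\le c_0(1+|x|)^\nu$, $|b|\le c_0$, and

$$x'[f(x)+b(x,\alpha)]\le-(r+m)/2,\qquad |x|\ge c_0,\ \alpha\in\mathscr U. \tag{1.3}$$

**(A3)** There are $L,M\ge1$ with the following properties. First, $f(x)=Ax$, where $A$ is known and $A'\Sigma+\Sigma A\le-\Sigma$ for a symmetric matrix $\Sigma$ with $I\le\Sigma\le M^2I$. Second, for each $x$ there is a nonnegative definite matrix $\Gamma(x)$ such that

$$|z|_x^2\equiv\max_\alpha\,(z'b(x,\alpha))^2\le z'\Gamma(x)z\ \text{ for all }z,\qquad \operatorname{tr}\Gamma(x)\le L^2. \tag{1.4}$$

**Remark.** Under (1.3), the invariant measures have moments of all orders below $m$. The two Liapunov conditions of [1] then hold for the function $|x|^2$, the first for $m>0$ and the second for $m>2$.

Every stable $A$ satisfies the first part of (A3) after a change of scale. If the vectors $b(x,\alpha)$ span at most $n$ dimensions for each $x$, then (1.4) holds for $L\ge\sqrt n\,\sup|b|$. The matrices $\Gamma(x)$ need not be known, and $b$ may include an uncontrolled bounded nonlinearity.

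Define

$$H(x,z)=\min_\alpha\,[k(x,\alpha)+z'b(x,\alpha)],$$

and let $\alpha^*(x,z)$ be a Borel minimizer. A *call* at $(x,z)$ returns $f(x)$, $\alpha^*(x,z)$, and the corresponding values of $b$ and $k$.

A randomized algorithm *solves the problem to within* $\varepsilon$ if it produces a number $\hat\gamma$ and a program for a Borel feedback control $\hat v(\cdot)$ such that

$$E(\hat\gamma-\gamma)^2\le\varepsilon^2,\qquad E\,\theta(\hat v)\le\gamma+\varepsilon .$$

Its *cost* is the worst case number of calls used to produce these and to evaluate $\hat v$ at one state. The constants in the assumptions are known to the algorithm.

Under (A2) we obtain, for each $\delta>0$, the cost $C\varepsilon^{-2-\delta-c(1+\nu)r/m}$, where $c$ is an absolute constant. When $c_0\ge r+m$, no algorithm has an exponent below $\max\{2,(r-1)/(2m)\}$. Thus the exponent is unbounded in $r$ under the conditions of [1] alone, while it equals 2 in every dimension if the left side of (1.3) tends to $-\infty$.

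Under (A3) the cost is at most $(r+1)^{C(\delta)M^6L^2}\varepsilon^{-2-\delta}$, and a factor exponential in $L^2$ cannot be avoided.

Our constants are very large, and no claim of practical efficiency is made. State dependent noise is not treated.

The classical methods [2] use a grid whose mesh must go to zero with $\varepsilon$. Gobet, Richou and Szpruch [3] treat the ergodic equation with linear $f$, using a grid and a smallness condition on the dependence of $H$ on $z$.

On a fixed time interval, the multilevel Picard method [4], [5] attains the exponent $2+\delta$. See [6], [7] for the dependence of such methods on $r$. On an infinite interval, Beck, Gonon and Jentzen [8] require a large discount and no dependence on $z$. The exponent in the discrete time result [9] depends on the discount factor.

One can truncate (1.2) at a horizon $T$, which is of order $\log(1/\varepsilon)$ for linear $f$ (see [10]). But the finite horizon bounds grow at least exponentially in $T$. The resulting exponent therefore grows with the size of the control and with the mixing time. Under (A2), where $T$ may be a power of $1/\varepsilon$, those bounds give no polynomial cost at all.

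We avoid this loss by storing finitely many Fourier or Hermite coefficients of the value function. Their recent history determines the whole function, with an error that decays at a high exponential rate in the length of that history.

This is the idea of determining modes of Foias and Prodi [11], in the form used for data assimilation by Hayden, Olson and Titi [12]. Here there is no true solution to observe, so the coefficients are generated by overlapping short computations. Heinrich and Mathé [13] combined a finite dimensional approximation with Monte Carlo for linear integral equations.

Sections 2 and 3 contain preliminary results, which are known in substance. Section 4 gives the reduction, Sections 5 and 6 apply it, and Section 7 gives the lower bounds.

## 2. The Reference Model

In Sections 2 to 4, $f(x)=Ax$, (A1) and (1.4) hold, and we are in one of two cases.

- In the *Gaussian case*, (A3) holds, so that $|e^{tA}|\le Me^{-t/2}$.
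- In the *periodic case*, $A=0$, $M=1$, $L\ge1$, and all functions have period $2\rho$ in each coordinate.

Note that $|b|\le L$. Let $P_t$ be the semigroup of $dx=Ax\,dt+dw$, and let $\mu$ be its invariant probability, on the torus in the periodic case. Write $\|\cdot\|$ for the norm of $L_2(\mu)$.

Put $Q_t=\int_0^te^{sA}e^{sA'}ds$ and $\Lambda_t=Q_t^{-1/2}e^{tA}$. If $\zeta$ is a standard Gaussian vector, then

$$\nabla P_t\phi(x)=E\,\phi(e^{tA}x+Q_t^{1/2}\zeta)\,\Lambda_t'\zeta,\qquad |\Lambda_t|\le Mt^{-1/2}. \tag{2.1}$$

For the bound, recall that $|Q_t^{-1/2}y|^2$ is the least energy of an input which steers $0$ to $y$ in time $t$. The input $e^{sA}x/t$ steers $0$ to $e^{tA}x$. By (2.1),

$$|\nabla P_t\phi|^2\le M^2t^{-1}P_t\phi^2. \tag{2.2}$$

The difference $H(x,z)-H(x,\tilde z)$ lies between the values of $(z-\tilde z)'b(x,\alpha)$ at $\alpha=\alpha^*(x,z)$ and $\alpha=\alpha^*(x,\tilde z)$. Hence

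$$H(x,z)-H(x,\tilde z)=(z-\tilde z)'\beta,\qquad \beta\in\operatorname{co}b(x,\mathscr U), \tag{2.3}$$

where $\beta$ is a Borel function of $(x,z,\tilde z)$.

Define the dynamic programming operators $S_t$ by

$$S_t\phi=P_t\phi+\int_0^tP_{t-s}H(\cdot,\nabla S_s\phi)\,ds, \tag{2.4}$$

and set $h=(2\pi ML)^{-2}$, $S=S_h$.

**Lemma 2.1.** *Equation (2.4) defines a semigroup on $L_2(\mu)$, and*

$$\|S_t\phi-S_t\tilde\phi\|\le2\|\phi-\tilde\phi\|\quad(t\le h),\qquad \|\nabla S\phi-\nabla S\tilde\phi\|\le4\pi M^2L\|\phi-\tilde\phi\|. \tag{2.5}$$

*The same holds in the sup norm. If $\phi$ is Lipschitz, then $\nabla S_t\phi$ is bounded on bounded time intervals. Also $|\nabla S_t0|\le1$ for $t\le h$.*

**Proof.** Take the gradient of (2.4) and use (2.2) and (2.3). The resulting equation is a contraction in the norm $\sup_{t\le h}t^{1/2}\|\nabla S_t\phi\|$, with constant $\pi MLh^{1/2}=1/2$. This gives existence, uniqueness, the semigroup property, and

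$$\|\nabla S_t\phi-\nabla S_t\tilde\phi\|\le2Mt^{-1/2}\|\phi-\tilde\phi\|,\qquad t\le h .$$

Both parts of (2.5) follow, and the sup norm is treated in the same way. For the last two assertions, use the norm $\sup_{t\le h,\,x}|\nabla S_t\phi(x)|$, in which the contraction constant is $1/\pi$. Q.E.D.

Let $y(t)=P_t\phi+\int_0^tP_{t-s}F(s)\,ds$, where $\phi$ is Lipschitz and $F$ is bounded and Borel. Let $x(\cdot)$ start at $x$ and have the drift $Ax+\beta$, where $\beta(\cdot)$ is bounded and nonanticipative. Then

$$E\phi(x(T))=y(T,x)+E\int_0^T[\beta(s)'\nabla y(T-s,x(s))-F(T-s,x(s))]\,ds. \tag{2.6}$$

For smooth data this is Itô's formula. The general case follows by mollifying $\phi$ and using a monotone class argument on $F$. Indeed, by (2.1), bounded pointwise convergence of $F$ carries over to $y$ and $\nabla y$.

Choosing $\beta$ by (2.3) gives two consequences. First, $|S_t0|\le t$. Second, for Lipschitz $\phi,\tilde\phi$,

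$$S_T\phi(x)-S_T\tilde\phi(x)=E_x(\phi-\tilde\phi)(x(T)), \tag{2.7}$$

where $x(\cdot)$ has a Markov drift $Ax+\beta(s,x)$ with $\beta(s,x)\in\operatorname{co}b(x,\mathscr U)$. The function $\beta$ does not depend on the starting point.

The next two conditions, with a constant $K\ge\max\{2,L,M\}$, are verified in Sections 5 and 6.

**(B1)** $\|S_t\phi-S_t\tilde\phi\|\le K\|\phi-\tilde\phi\|$ for all $t\ge0$.

**(B2)** There is a function $\psi$ such that $|\nabla S_t0(x)-\psi(x)|\le Ke^{-t/K}$ for all $t\ge0$ and all $x$.

By (2.5), it suffices to check (B1) for bounded Lipschitz functions. Under (B2), define

$$\gamma_0=\int H(x,\psi(x))\,\mu(dx),\qquad e(x,\alpha)=k(x,\alpha)+\psi(x)'b(x,\alpha)-H(x,\psi(x)).$$

Then $e$ is bounded and nonnegative. By (2.3),

$$e(x,\alpha^*(x,z))\le2|z-\psi(x)|_x. \tag{2.8}$$

The following is a finite time form of formula (6.5) of [1].

**Lemma 2.2.** *Assume (B2). Then $|\gamma_0|\le1$, and $S_t0-\int S_t0\,d\mu$ converges to a function $V$ with $\nabla V=\psi$. For every control,*

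$$E\int_0^Tk\,ds=\gamma_0T+EV(x(0))-EV(x(T))+E\int_0^Te(x(s),u(s))\,ds. \tag{2.9}$$

**Proof.** The gradients converge uniformly, so $V$ exists. By invariance of $\mu$,

$$\int(S_{t+s}0-S_t0)\,d\mu=\int_t^{t+s}\!\!\int H(\cdot,\nabla S_\tau0)\,d\mu\,d\tau, \tag{2.10}$$

which tends to $\gamma_0s$ as $t\to\infty$. Since $|S_t0|\le t$, we get $|\gamma_0|\le1$.

Write (2.4) for $S_s(S_t0)$, subtract the mean of $S_t0$, and let $t\to\infty$. This yields

$$V+\gamma_0s=P_sV+\int_0^sP_\tau H(\cdot,\psi)\,d\tau .$$

Now apply (2.6) with $\beta=b(x,u)$. Q.E.D.

## 3. The Short Horizon Problem

Fix $0<\delta\le1/4$, and let $B$ be the least integer with $B^\delta\ge8$. Put

$$\lambda=25\pi B^4M^2L^2,\qquad \kappa=ML(\pi/\lambda)^{1/2}=1/(5B^2).$$

Note that $\lambda h$ depends only on $\delta$.

For an $R^r$ valued function $g(t,x)$ with $\sup_t\|g(t)\|<\infty$, let $y^g$ solve

$$y^g(t)=\int_0^tP_{t-s}F(s)\,ds,\qquad F(s)=H(\cdot,g(s)+\nabla y^g(s)). \tag{3.1}$$

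By (2.2), the equation for the gradient is a contraction with constant $\kappa$ in the norm $\sup_te^{-\lambda t}\|\cdot\|$, and likewise with the sup norm in $x$. It follows that

$$\max\{\|y^g(t)-y^{\tilde g}(t)\|,\ \|\nabla y^g(t)-\nabla y^{\tilde g}(t)\|\}\le e^{\lambda t}\sup_{s\le t}\|g(s)-\tilde g(s)\|. \tag{3.2}$$

If $|g|\le R$ with $R\ge1$, it also follows that $|F(t)|\le4LRe^{\lambda t}$ and $|y^g(t)|\le Re^{\lambda t}$.

The next lemma uses the multilevel Picard method of [4], [5]. We give the proof because the dependence on $t$ is needed.

**Lemma 3.1.** *Let $g$ be known, with $|g|\le R$ and $R\ge1$, and let $0<\eta\le Re^{\lambda t}$. For any $x$, at most $C(\delta)(LRe^{\lambda t}/\eta)^{2+\delta}$ calls suffice to compute random $\hat y,\hat z$ with*

$$E(\hat y-y^g(t,x))^2\le\eta^2,\qquad E|\hat z-\nabla y^g(t,x)|_x^2\le\eta^2 .$$

*They are Borel functions of $x$ and of finitely many random numbers whose law does not depend on $x$.*

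**Proof.** Draw $\tau$ with density $\chi(\tau)=(\lambda/(\pi\tau))^{1/2}e^{-\lambda\tau}$, and an independent $\zeta$. Put

$$X=e^{\tau A}x+Q_\tau^{1/2}\zeta,\qquad\Theta=I_{\{\tau\le t\}}\Lambda_\tau'\zeta/\chi(\tau).$$

Let $\Phi$ be an independent random field with $E\Phi(s,\cdot)^2\le\Delta^2e^{2\lambda s}$ everywhere. By (2.1), $\Theta\Phi(t-\tau,X)$ has mean $\int_0^t\nabla P_{t-s}E\Phi(s)(x)\,ds$. By (1.4),

$$E|\Theta\Phi(t-\tau,X)|_x^2\le\Delta^2e^{2\lambda t}\int_0^\infty\frac{L^2M^2e^{-2\lambda\tau}}{\tau\chi(\tau)}\,d\tau=\kappa^2\Delta^2e^{2\lambda t}. \tag{3.3}$$

Set $\Phi_0=0$, and define recursively

$$Z_n(t,x)=\sum_{l=1}^n\operatorname{ave}\,[\Theta\cdot(\Phi_l-\Phi_{l-1})(t-\tau,X)],\qquad \Phi_{n+1}(t,x)=H(x,g(t,x)+Z_n(t,x)).$$

The $l$-th average is over $(2B)^{2(n-l)}$ independent samples. Every evaluation of a $\Phi_l$ uses new random numbers.

Let $\Delta_n=\sup_{t,x}e^{-\lambda t}(E(\Phi_n-F)^2)^{1/2}$. The means in $Z_n$ telescope, so (3.3) gives

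$$\Delta_{n+1}\le\sup_{t,x}e^{-\lambda t}(E|Z_n-\nabla y^g|_x^2)^{1/2}\le\kappa\Big[\Delta_n+\sum_{l=1}^n(2B)^{l-n}(\Delta_l+\Delta_{l-1})\Big].$$

We have $\Delta_0\le4LR$ and $\kappa(1+4B)\le1/B$. By induction, the right side is at most $4LRB^{-n-1}$.

To estimate $y^g$, replace $\Theta$ by $I_{\{\tau\le t\}}/\chi(\tau)$ in the outermost sum. The analog of (3.3) holds with $\pi/(2\lambda^2)\le\kappa^2$ in place of $\kappa^2$, so the error bound is the same.

The number $c_n$ of calls for $\Phi_n$ satisfies $c_0=0$ and

$$c_{n+1}\le1+\sum_{l=1}^n(4B^2)^{n-l}(c_l+c_{l-1}).$$

Hence $c_n\le(8B^2)^n\le B^{(2+\delta)n}$. Take the least $n\ge0$ with $4LRe^{\lambda t}B^{-n-1}\le\eta$. Q.E.D.

**Lemma 3.2.** *Under the same conditions, let $\Pi$ be the orthogonal projection onto the span of $N$ known orthonormal functions in $L_2(\mu)$, and let $0<a<1$. Then*

$$C(\delta)N\log(2/a)\,(LRe^{\lambda t}/\eta)^{2+\delta}$$

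*calls suffice to compute $\Pi y^g(t)$ to within $\eta$, with probability at least $1-a$.*

**Proof.** We use a multilevel average; see [14]. Let $\hat y_i$ be the estimate of Lemma 3.1 with tolerance $2^i\eta$, and take $\hat y_i=0$ once $2^i\eta\ge Re^{\lambda t}$. Let $\varphi(x)$ be the vector of the $N$ functions.

For each $i\ge0$, average $(\hat y_i-\hat y_{i+1})(x)\varphi(x)$ over $N4^i(i+1)^2$ independent samples, with $x$ drawn from $\mu$. Add these averages. The bias is at most $\eta$, and the variance is at most $9\eta^2\sum(i+1)^{-2}\le15\eta^2$. So the root mean square error is at most $4\eta$. The number of calls is at most $C(\delta)N(LRe^{\lambda t}/\eta)^{2+\delta}$.

As in [15], repeat this $C\log(2/a)$ times. With probability at least $1-a$, a majority of the results lie within $8\eta$ of $\Pi y^g(t)$. Select a result which lies within $16\eta$ of a majority of the results. Its error is at most $24\eta$. Finally, replace $\eta$ by $\eta/24$. Q.E.D.

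## 4. Removal of the Horizon

Put

$$\omega=e^{-\lambda h/\delta}\le1/2,\qquad q=(4\pi M^2L/\omega)^2=C(\delta)M^4L^2 .$$

The space $L_2(\mu)$ has an orthonormal basis whose gradients are also orthogonal. In the periodic case it consists of trigonometric functions. In the Gaussian case it consists of products of Hermite polynomials along the principal axes of $\mu$.

Let $\mathscr P$ be spanned by the basis functions $\varphi$ with $\|\nabla\varphi\|^2\le q$. Let $N$ be its dimension and $\Pi$ the orthogonal projection onto it. Then $\|(I-\Pi)\phi\|\le q^{-1/2}\|\nabla\phi\|$, and (2.5) gives

$$\|(I-\Pi)(S\phi-S\tilde\phi)\|\le\omega\|\phi-\tilde\phi\|. \tag{4.1}$$

We need one more condition.

**(B3)** For $p\in\mathscr P$, the norm of $\nabla p$ in $L_{2+2/\delta}(\mu)$ is at most $K\|p\|$.

**Theorem 4.1.** *Assume (B1) - (B3) for the reference model, and let $0<\varepsilon<1$. There is an algorithm which produces $\hat\gamma\in[-1,1]$ and a Borel feedback $\hat v$, and an event $\Omega_0$ of probability at least $1-\varepsilon^2$, such that*

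$$|\hat\gamma-\gamma_0|\le\varepsilon\ \text{ on }\Omega_0,\qquad E\,I_{\Omega_0}\|e(\cdot,\hat v(\cdot))\|\le\varepsilon .$$

*It uses at most $C(\delta)NK^c\varepsilon^{-2-7\delta}$ calls, where $c$ is an absolute constant. The same bound without the factor $N$ holds for one evaluation of $\hat v$.*

**Proof.** Let $J$ be the least integer with $K^2e^{-(J-1)h/K}\le\varepsilon/8$, and put

$$T=Jh,\qquad \eta=\varepsilon/(1000K^5J),\qquad D=4(T+1).$$

Let $n$ be the least integer with $\omega^n(T+1)\le\eta$, and put $t_*=(n+1)h$. By the choice of $\omega$,

$$e^{\lambda t_*}\le e^{2\lambda h}\,((T+1)/\eta)^\delta. \tag{4.2}$$

We will approximate $S_T0$, while using Section 3 only on horizons up to $t_*$.

*Step 1. Short words.* A *word* with *letters* $p_0,\dots,p_l\in\mathscr P$, where $l\le n$, is the function

$$W=p_l+S(p_{l-1}+\cdots+S(p_1+Sp_0)\cdots).$$

Put $t=(l+1)h$. For $s\le t$, let

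$$Y(s)=\sum_{ih<s}P_{s-ih}\,p_i,\qquad g(s)=\nabla Y(s).$$

The function $Y(s)$ is an explicit algebraic or trigonometric polynomial, and requires no calls. Applying (2.4) on the successive intervals of length $h$ gives

$$SW=Y(t)+y^g(t). \tag{4.3}$$

Suppose that all the letters have norm at most $D$. Since $\nabla P_sp=e^{sA'}P_s\nabla p$, condition (B3) bounds the $L_{2+2/\delta}$ norm of $g(s)$ by $G=(n+1)MKD$. Define

$$R=G\,(2Ge^{\lambda t_*}/\eta)^\delta,\qquad \bar g=g\,I_{\{|g|\le R\}}.$$

Then

$$\|g(s)-\bar g(s)\|\le G(G/R)^{1/\delta}=\eta e^{-\lambda t_*}/2 .$$

By (3.2), replacing $g$ by $\bar g$ changes $y^g(t)$ and its gradient by at most $\eta/2$ in norm. Lemma 3.2, applied to $\bar g$, therefore computes $\Pi SW$ to within $\eta$. We choose its failure probability to be $\varepsilon^2/(J(n+1))$. The bound on the number of calls holds whatever the letters are.

*Step 2. The algorithm.* We construct $a_j\in\mathscr P$, and words $W_j^i$ for $i(j)\le i\le j$, where $i(j)=\max\{0,j-n\}$. The word $W^i_j$ is the state at step $j$ of a computation started at step $i$.

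Begin with $a_0=W_0^0=0$. For $j=0,\dots,J-1$, use Step 1 to compute an estimate $d_j^i\in\mathscr P$ of each $\Pi SW_j^i$. Then set

$$a_{j+1}=d_j^{\,i(j)},\qquad W_{j+1}^{j+1}=a_{j+1},\qquad W_{j+1}^i=SW_j^i+a_{j+1}-d_j^i\quad(i(j+1)\le i\le j). \tag{4.4}$$

Thus the oldest computation supplies the new coefficients, the younger ones are corrected to agree with them, and a new computation is started. No word has more than $n+1$ letters.

Let $\Omega_0$ be the event that $\|d_j^i-\Pi SW_j^i\|\le\eta$ for all these estimates.

*Step 3. Propagation of errors.* For the analysis only, define

$$U_0=0,\qquad U_{j+1}=a_{j+1}+(I-\Pi)SU_j .$$

Suppose that all the estimates made before step $j$ are within $\eta$. We claim that

$$\|U_j-S^j0\|\le7Kj\eta,\qquad \|W_j^i-U_j\|\le\omega^{j-i}\|U_i\|+2\eta, \tag{4.5}$$

and that the letters of each $W_j^i$ have norm at most $D$.

This is clear for $j=0$. Suppose that it holds up to $j$, and that the estimates of step $j$ are within $\eta$. Since $7KJ\eta\le1$ and $|S^i0|\le T$, we have $\|U_i\|\le T+1$ for $i\le j$. Either $i(j)=0$ or $j-i(j)=n$. In both cases (4.5) gives

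$$\|W_j^{i(j)}-U_j\|\le3\eta. \tag{4.6}$$

By (2.5) and (4.6),

$$\|U_{j+1}-SU_j\|=\|a_{j+1}-\Pi SU_j\|\le\eta+2\cdot3\eta=7\eta. \tag{4.7}$$

This bound does not involve the error accumulated up to step $j$, and it holds at the earlier steps as well. Now

$$U_{j+1}-S^{j+1}0=\sum_{l=0}^{j}\big(S^{j-l}U_{l+1}-S^{j-l}SU_l\big),$$

so (B1) gives the first part of (4.5) at $j+1$.

For $i\le j$, (4.4) yields

$$W_{j+1}^i-U_{j+1}=(I-\Pi)(SW_j^i-SU_j)+(\Pi SW_j^i-d_j^i).$$

The second part of (4.5) follows from (4.1), since $2\omega\eta+\eta\le2\eta$. For $i=j+1$, the difference is $-(I-\Pi)U_{j+1}$, and the bound is immediate.

Finally, the new letters satisfy $\|a_{j+1}\|=\|\Pi U_{j+1}\|\le T+1$ and

$$\|a_{j+1}-d_j^i\|\le7\eta+2\|U_j-W_j^i\|+\eta\le2(T+1)+12\eta\le D .$$

This proves the claim. As long as no estimate has failed, Step 1 therefore applies to the next one. Hence $P(\Omega_0)\ge1-\varepsilon^2$.

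*Step 4. The output.* Let $\hat\gamma$ be $h^{-1}\int(a_J-a_{J-1})\,d\mu$, truncated to $[-1,1]$. The functions $a_j$ and $U_j$ have the same mean, and $1/h\le40K^4$. By (2.10), (B2) and (4.5), on $\Omega_0$,

$$|\hat\gamma-\gamma_0|\le14KJ\eta/h+\varepsilon/8\le\varepsilon .$$

Let $W=W_J^{i(J)}$. On $\Omega_0$, (4.5) and (4.6) give $\|W-S^J0\|\le10KJ\eta$. By (2.5) and (B2),

$$L\|\nabla SW-\psi\|\le130K^5J\eta+\varepsilon/8 .$$

Take $t$ and $\bar g$ from Step 1 for this word. Draw, once and for all, new random numbers for the estimate $\hat z(x)$ of $\nabla y^{\bar g}(t,x)$ in Lemma 3.1, with tolerance $\eta$. Define

$$\hat v(x)=\alpha^*(x,\ \bar g(t,x)+\hat z(x)).$$

This is a Borel feedback, and it is periodic in the periodic case. By (2.8), (4.3) and the truncation bounds of Step 1,

$$E\,I_{\Omega_0}\|e(\cdot,\hat v(\cdot))\|\le2\,[130K^5J\eta+\varepsilon/8+L\eta+\eta]\le\varepsilon .$$

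*Step 5. The cost.* Each of $J,T,n,G$ and $\varepsilon/\eta$ is at most an absolute power of $K\log(3/\varepsilon)$. By (4.2),

$$LRe^{\lambda t_*}/\eta\le L(2Ge^{\lambda t_*}/\eta)^{1+\delta}\le C(\delta)\,(K\log(3/\varepsilon))^c\,\varepsilon^{-(1+\delta)^2}.$$

Lemma 3.2 is used at most $J(n+1)$ times, and each evaluation of $\hat v$ uses Lemma 3.1 once. The stated bounds follow because $(1+\delta)^2(2+\delta)<2+7\delta$. Q.E.D.

**Remark.** The number $N$ of modes does not depend on $\varepsilon$. The functions in $\mathscr P$ need not approximate $V$ well, and in general they do not. They serve only to make the part of the problem left to simulation contractive, as in (4.1).

## 5. The Nonlinear System

**Theorem 5.1.** *Assume (A1) - (A2). For each $\delta>0$ and $0<\varepsilon<1$, the problem can be solved to within $\varepsilon$ at cost at most*

$$C\,\varepsilon^{-2-\delta-c(1+\nu)r/m},$$

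*where $c$ is an absolute constant and $C$ depends only on $r,m,\nu,c_0,\delta$.*

**Proof.** Below, $C$ and $c_1$ denote positive constants, varying from line to line, which depend only on these five numbers. We may suppose that $\varepsilon$ is small.

Put $\rho=\varepsilon^{-4/m}$. Restrict $f+b$ and $k$ to the cube $[-\rho,\rho)^r$ and extend them periodically. This gives a periodic reference model, with $f+b$ in the role of $b$ and with $L=C\rho^\nu$. A call for this model takes one call for the original one.

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. By (1.3), for $2<n<m+2$ and $\beta\in f(x)+\operatorname{co}b(x,\mathscr U)$,

$$(\tfrac12\Delta+\beta'\nabla)\langle x\rangle^n\le n\langle x\rangle^{n-2}\big[\tfrac12(r+n-2)+x'\beta\big]\le C-c_1\langle x\rangle^{n-2}. \tag{5.1}$$

We use this only for $n_1=2+\min\{1,m/4\}$ and $n_2=2+3m/4$. Put $t_0=\rho^{n_1}\le\rho^3$.

*Conditions (B1) and (B3).* Consider any process on the torus whose drift is bounded by $L$. Girsanov's theorem and the Schwarz inequality give

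$$|E_x\phi(x(t))|^2\le2P_t\phi^2(x),\qquad t\le h .$$

The kernel of $P_h$ with respect to $\mu$ is at most $C(\rho L)^r$. Conditioning at time $t-h$ therefore yields

$$|E\phi(x(t))|\le C(\rho L)^{r/2}\|\phi\|,\qquad t\ge h. \tag{5.2}$$

With (2.7), these bounds give (B1). Also $N\le C(\rho L)^r$, and $\sup|\nabla p|\le(qN)^{1/2}\|p\|$ for $p\in\mathscr P$. This gives (B3).

*Condition (B2).* Consider the Markov process in (2.7). The periodic extension of $\langle x\rangle^{n_1}$ from the cube is the minimum of the lattice translates of $\langle x\rangle^{n_1}$. In the Itô-Tanaka formula, the faces of the cubes thus contribute a nonpositive term. Representing $x(s)$ in the cube, we get from (5.1)

$$\int_0^{t_0}E_x\langle x(s)\rangle^{n_1-2}ds\le Ct_0\qquad\text{for all }x .$$

Fix two starting points. There is then a time $s\le t_0$ at which each of the two processes lies in the ball $|x|\le R_1$ with probability at least $1/2$. Here $R_1\ge1$ does not depend on $\rho$, and we may suppose that $\rho>R_1+1$.

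Let $O$ be a periodic Borel set which contains at least half the volume of the unit ball. A Wiener process started in $|x|\le R_1$ has probability at least $c_1$ of staying in $|x|<R_1+1$ for one time unit and ending in $O$. On that ball the drift is bounded independently of $\rho$. By Girsanov's theorem and the Schwarz inequality, both of our processes therefore lie in $O$ at time $s+1$ with probability at least $c_1$.

For any periodic Borel set, either it or its complement is such a set $O$. Hence the two probabilities of any set differ by at most $1-c_1$ at time $s+1$, and so also at time $t_0+1$. By (2.7) and iteration,

$$\operatorname{osc}(S_t\phi-S_t\tilde\phi)\le Ce^{-c_1t/t_0}\operatorname{osc}(\phi-\tilde\phi),$$

where osc denotes the supremum minus the infimum.

Take $\phi=S_s0$ with $s\le h$, and $\tilde\phi=0$. Then $\operatorname{osc}\phi\le2h$. Since $S$ commutes with the addition of constants, the sup norm form of (2.5) converts bounds on oscillations into bounds on gradients. Summing over steps of length $h$, we find that $\psi$ exists and that

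$$|\nabla S_t0-\psi|\le CLt_0e^{-c_1t/t_0},\qquad \operatorname{osc}V\le Ct_0. \tag{5.3}$$

Thus (B1) - (B3) hold with $K=C\rho^{3(1+\nu)r}$, and $N\le K$.

*Return to $R^r$.* Fix any control for (1.1), and put $T_1=t_0/\varepsilon$. Let $a(t)$ be the probability that $|x(s)|\ge\rho$ for some $s\in[t,t+T_1]$. By (5.1) and optional stopping,

$$a(t)\le E\min\{1,\ \rho^{-n_2}(\langle x(t)\rangle^{n_2}+CT_1)\}\le\rho^{2-n_2}E\langle x(t)\rangle^{n_2-2}+CT_1\rho^{-n_2}.$$

Inequality (5.1) also bounds the long run time average of $E\langle x(t)\rangle^{n_2-2}$ by $C$. Since $n_2-n_1\ge m/2$,

$$\limsup_{T\to\infty}\frac1T\int_0^Ta(t)\,dt\le C\rho^{-3m/4}+C\varepsilon^{-1}\rho^{-m/2}\le C\varepsilon. \tag{5.4}$$

From time $t$, follow $x(\cdot)$ until $|x|\ge\rho$, and then continue it as a solution of the periodic model with a constant control. The result is a controlled process of the periodic model. Its expected cost on $[t,t+T_1]$ differs from that of $x(\cdot)$ by at most $2T_1a(t)$. Apply (2.9) to it on $[t+h,t+T_1]$, and use (5.3) and $e\ge0$. This gives

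$$\frac1{T_1}E\int_t^{t+T_1}k\,ds\ge\gamma_0-C\varepsilon-2a(t).$$

If the control is a periodic feedback $v$, continue with $v$ instead. Then (5.2) gives the upper bound $\gamma_0+C\varepsilon+2a(t)+K\|e(\cdot,v(\cdot))\|$ for the same quantity. Averaging over $t$ and using (5.4), we obtain

$$\theta(u)\ge\gamma_0-C\varepsilon\ \text{ for all }u,\qquad \theta(v)\le\gamma_0+C\varepsilon+K\|e(\cdot,v(\cdot))\|. \tag{5.5}$$

The choice $v(x)=\alpha^*(x,\psi(x))$ shows that $|\gamma-\gamma_0|\le C\varepsilon$.

Apply Theorem 4.1 with tolerance $\varepsilon/K$. Outside $\Omega_0$, both errors are at most 2. By (5.5), the original problem is solved to within $C\varepsilon$. The cost is at most $C\varepsilon^{-2-7\delta}$ times an absolute power of $K=C\varepsilon^{-12(1+\nu)r/m}$. Rescaling $\varepsilon$ and $\delta$ completes the proof. Q.E.D.

**Corollary.** *Assume (A1) and the bounds on $|f|$ and $|b|$ in (A2). Suppose that $\max_\alpha x'[f(x)+b(x,\alpha)]$ is bounded above by a given function which tends to $-\infty$ as $|x|\to\infty$. Then, in every dimension and for each $\delta>0$, the problem can be solved to within $\varepsilon$ at cost $O(\varepsilon^{-2-\delta})$.*

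**Proof.** (A2) holds for every $m$, with a suitable $c_0$. Take $m$ large. Q.E.D.

## 6. Dependence on the Dimension

Under (A3), let $\sigma_1^2,\dots,\sigma_r^2$ be the eigenvalues of the covariance of $\mu$. They are at most $M^2$.

**Theorem 6.1.** *Assume (A1) and (A3), and let $\delta>0$, $0<\varepsilon<1$. There is a number $d=C(\delta)M^6L^2$ such that the problem can be solved to within $\varepsilon$ at cost at most $e^dN_d\,\varepsilon^{-2-\delta}$, where*

$$N_d=\#\Big\{n\in\{0,1,\dots\}^r:\ \sum_i n_iM^2/\sigma_i^2\le d\Big\}\le(r+1)^d .$$

*Each evaluation of the resulting feedback takes at most $e^d\varepsilon^{-2-\delta}$ calls, whatever the dimension.*

**Proof.** *Condition (B1).* Let $x(\cdot)$ have the drift $Ax+\beta$, with $|\beta|\le L$. Let $x^0(\cdot)$ be the process with the same initial state and noise and with $\beta=0$. Then $X=x-x^0$ satisfies $|X|\le2ML$. For $t\ge1$,

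$$x(t)=e^Ax^0(t-1)+\int_{t-1}^te^{(t-s)A}\big\{dw+[\beta(s)+e^{(s-t+1)A}X(t-1)]\,ds\big\}.$$

The term in square brackets is at most $3M^2L$ in norm. Remove it by Girsanov's theorem on $[t-1,t]$. Under the new measure, $x(t)$ has the original law of $x^0(t)$. The Schwarz inequality gives

$$|E_x\phi(x(t))|^2\le\exp(9M^4L^2)\,P_t\phi^2(x). \tag{6.1}$$

For $t<1$, this follows directly from Girsanov's theorem. Integrating (6.1) against $\mu$ and using (2.7) proves (B1).

*Condition (B2).* We use reflection coupling with a concave distance, as in Eberle [16]. Suppose first that the drift $\beta(s,x)$ in (2.7) is smooth. Couple two solutions by reflection, let $Z$ be their difference, and put $\xi=(Z'\Sigma Z)^{1/2}$ and $\ell=ML$.

The noise in $Z$ is parallel to $Z$, so there is no second order term in $d\xi$. Until the solutions meet, $\xi$ has drift at most $2\ell-\xi/2$ and noise coefficient $2\xi/|Z|\in[2,2M]$.

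The function

$$\chi(\xi)=\xi+e^{16\ell^2}(1-e^{-2\ell\xi})/(2\ell)$$

is increasing and concave, and $\xi\le\chi(\xi)\le K_1\xi$ with $K_1=1+e^{16\ell^2}$. Considering $\xi\le8\ell$ and $\xi>8\ell$ separately, we have

$$2\chi_{\xi\xi}+(2\ell-\xi/2)\chi_\xi\le2\ell-2\ell e^{16\ell^2-2\ell\xi}-\xi/2\le-\xi/4 .$$

Hence the Lipschitz constant of $x\mapsto E_x\phi(x(t))$ is at most $MK_1e^{-t/(4K_1)}$ times that of $\phi$. This extends to Borel $\beta$ by mollification, since the Girsanov densities converge in $L_2$.

By (2.7) and Lemma 2.1,

$$|\nabla S_{t+s}0-\nabla S_t0|\le MK_1e^{-t/(4K_1)},\qquad s\le h .$$

Summation gives (B2).

*Condition (B3).* The elements of $\mathscr P$ have degree at most $M^2q$. For a polynomial of degree at most $n$ in Gaussian variables and $s\ge2$, the $L_s$ norm is at most $(s-1)^{n/2}$ times the $L_2$ norm ([17], Chapter 5). Apply this to the components of $\nabla p$ and use Minkowski's inequality. We get (B3) with the constant $q^{1/2}(1+2/\delta)^{M^2q/2}$.

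Thus (B1) - (B3) hold with $K=\exp(C(\delta)M^6L^2)$, independently of $r$.

Since $V$ is Lipschitz and $E|x(t)|$ is bounded in $t$, (2.9) shows that $\gamma=\gamma_0$. Also $P_t\phi^2(x)\to\|\phi\|^2$ for bounded Borel $\phi$. Therefore (2.9) and (6.1) give

$$\theta(v)-\gamma\le K\|e(\cdot,v(\cdot))\|$$

for every Borel feedback $v$. Apply Theorem 4.1 with tolerance $\varepsilon/(3K)$, rescale $\delta$, and take $d\ge M^2q$ large enough. Q.E.D.

**Remark.** If $\sigma_i^2\le s_i$ for a fixed sequence $s_i\to0$, then $N_d$ is bounded independently of $r$, and so is the cost. An example is $A=\operatorname{diag}(-1,-4,\dots,-r^2)$, the Galerkin approximation to a stochastic heat equation, with any $b$ satisfying (1.4).

**Remark.** The work other than calls consists of drawing random numbers, evaluating the polynomials $Y$ of Section 4, and forming the matrices in (2.1). In exact real arithmetic, the total work in Theorem 5.1 obeys the stated bound with a larger $c$. In Theorem 6.1, the work per call is polynomial in $r$ and $\log(1/\varepsilon)$, of degree $O(d)$, if each matrix function is charged a polynomial in $r$.

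## 7. Lower Bounds

**Theorem 7.1.** *Consider algorithms which are only required to satisfy $E(\hat\gamma-\gamma)^2\le\varepsilon^2$.*

(a) *For $b=0$, any fixed $f$ as in (A2) or (A3), and small $\varepsilon$, at least $c_1\varepsilon^{-2}$ calls are needed, where $c_1>0$ is absolute.*

(b) *Under (A1) - (A2) with $c_0\ge r+m$, and for small $\varepsilon$, at least $c_1\varepsilon^{-(r-1)/(2m)}$ calls are needed, where $c_1>0$ depends on $r$ and $m$.*

(c) *Under (A1) and (A3), with $A=-I/2$, $M=1$, $1\le L\le r^{1/2}$ and $\varepsilon\le1/16$, at least $\frac12e^{L^2/512}$ calls are needed.*

**Proof.** In (a), $\gamma$ is the integral of an arbitrary Borel function $|k|\le1$ against a known nonatomic probability. Randomized integration of such functions from $n$ values has worst case root mean square error at least a constant times $n^{-1/2}$. This is Bakhvalov's bound; see [18].

For (b) and (c), let $\xi$ be uniform on the unit sphere. We construct models indexed by $\xi$ which agree, outside a set $O_\xi$, with a fixed model having $k\equiv1$. Suppose that their optimal costs are at most $1-8\varepsilon$, and that $P\{x\in O_\xi\}\le a$ for each $x$.

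The event $\hat\gamma>1-4\varepsilon$ has probability at least $15/16$ for the fixed model, and at most $1/16$ for each of the others. A run on the fixed model is also a run on model $\xi$ unless one of its calls falls in $O_\xi$. So an algorithm making at most $n$ calls must have $na\ge7/8$.

(b) We may take $r\ge2$. Let $\mathscr U$ be the unit ball, and set

$$f(x)=-\frac{(r+m)\,x}{2\max\{1,|x|^2\}},\qquad b(x,\alpha)=\alpha-\frac{(x'\alpha)\,x}{|x|^2},\qquad b(0,\alpha)=0 .$$

Then (A2) holds. Under the constant control $\xi$ there is a unique invariant probability $\mu_\xi$, and $\theta=\int k\,d\mu_\xi$ ([1], Theorem 3.1).

Since $x'b=0$, the law of the process $|x(t)|$ is not affected by the control. The uncontrolled invariant density is proportional to $|x|^{-r-m}$ for $|x|\ge1$. Hence $\mu_\xi\{|x|>\rho\}$ is a fixed multiple of $\rho^{-m}$ for $\rho\ge1$.

Let $\chi\ge0$ be smooth, supported in $[1,4]$, and equal to 1 on $[2,3]$. The generator applied to $\chi(|x|/\rho)\,\xi'x$ equals

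$$\chi(|x|/\rho)\,[1-(\xi'x)^2/|x|^2]+O(1/\rho)\,I_{\{\rho\le|x|\le4\rho\}},$$

and its $\mu_\xi$ integral is zero. Thus the conditional mean of $1-(\xi'x)^2/|x|^2$ on the shell $2\rho\le|x|\le3\rho$ is at most $C/\rho$. The double cone

$$O_\xi=\{x\ne0:\ 1-(\xi'x)^2/|x|^2\le2C/\rho\}$$

therefore contains at least half the mass of the shell, and $\mu_\xi(O_\xi)\ge c_2\rho^{-m}$ for some $c_2>0$.

Take $k=1-I_{O_\xi}$, and choose $\rho$ by $c_2\rho^{-m}=8\varepsilon$. The assertion follows, since $a=O(\rho^{-(r-1)/2})$.

(c) Here $\mu$ is the standard Gaussian measure. Define the $L$-Lipschitz function

$$\Psi(x)=L\min\{(\xi'x-L/2)^+,\ (8r^{1/2}-|x|)^+\},\qquad O_\xi=\{\Psi>0\}.$$

Let $b=\nabla\Psi$ at the points of $O_\xi$ where the gradient exists, and $b=0$ elsewhere. Let $k=1-I_{O_\xi}$. Condition (1.4) holds with $\Gamma=bb'$.

The invariant measure is proportional to $e^{2\Psi}\mu$, and

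$$\int e^{2\Psi}d\mu\ge\int_{|x|\le4r^{1/2}}e^{2L\xi'x-L^2}d\mu=e^{L^2}P\{|\zeta+2L\xi|\le4r^{1/2}\}\ge\tfrac34e^{L^2}>2 .$$

Hence $\gamma\le1/2$. A point of $O_\xi$ satisfies $\xi'x/|x|>L/(16r^{1/2})$. The spherical cap bound $P\{\xi_1>s\}\le e^{-rs^2/2}$ then gives $a\le e^{-L^2/512}$. Q.E.D.

**Remark.** For $m=3$, the models in (b) satisfy all the conditions of [1], and the exponent is at least $(r-1)/6$. For fixed $\nu$ and $c_0\ge r+m$, Theorems 5.1 and 7.1 show that the best exponent under (A2) is of order $1+r/m$. Its exact value for finite $m$ remains open. We also do not know whether the degree of the polynomial in Theorem 6.1 must depend on $L$.
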